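\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Res}{\mathrm{Res}}
\newcommand{\RS}{\mathrm{Res}(s)\text{-}\mathrm{SRC}\text{-}\mathrm{III}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\phi}{\varphi}

\title{Exponential Lower Bounds for $\Res(s)$ with Dynamic Symmetries,\\ for Constant $s$ and Few New Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic symmetry rule lets a proof reuse any earlier derivation after permuting and negating its variables.
Gaevoy (2026) asked for lower bounds when symmetry rules are added to systems stronger than Resolution, such as $\Res(s)$, whose lines are $s$-DNFs.
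He suggested that small symmetries might be the tractable case.

We prove such lower bounds for every constant $s$, with dynamic symmetries of arbitrary size and arbitrary nesting.
For every $\varepsilon>0$ there are unsatisfiable CNFs with at most $N$ variables and polynomial size whose refutations need $2^{N^{1-\varepsilon}}$ steps.
For formulas of size $N^{O(\log N)}$ the bound is $2^{\Omega(N)}$.
The formulas are random.
Refutations may use every sound inference with two premises, and up to $\gamma N$ new variables for a constant $\gamma=\gamma(s)>0$.
With unlimited new variables and $s\ge3$, the same system simulates Extended Resolution.
\end{abstract}

\section{Introduction}

A mathematician who has settled one case of an argument will often dismiss the others as symmetric.
Krishnamurthy~\cite{Kri85} turned this habit into a rule for Resolution, and Urquhart~\cite{Urq99} allowed the symmetries to negate variables.
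In these \emph{static} systems, a symmetry must map input clauses to input clauses.
Szeider~\cite{Sze05} proposed the \emph{dynamic} systems SR-III and SRC-III, where it may also map derived clauses to derived clauses.

The dynamic rule turns every subderivation into a subroutine, which can be called wherever a renamed copy of its hypotheses is available.
An asymmetric input does not prevent this, since a proof can create symmetric hypotheses for itself.
The rule makes sense over any base system.
We study it over Kraj\'i\v{c}ek's system $\Res(s)$~\cite{Kra01}, which reasons with disjunctions of conjunctions of at most $s$ literals.

\subsection{Previous work}

Exponential lower bounds are known for Resolution with static symmetries~\cite{AU00,Sze05,Urq99}, and for $\Res(s)$ without symmetries~\cite{Ale11,Pan26,SBI04}.
Many standard hard formulas become easy once symmetries are allowed.
Schweitzer and Seebach~\cite{SS21} showed this for linear systems of bounded width.
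Gaevoy~\cite{Gae26} showed that symmetries moving only three variables suffice for some formulas that are hard for constant-depth Frege, and he proved hierarchy theorems for small static symmetries.

Both~\cite{Gae26} and~\cite{SS21} list lower bounds for dynamic symmetries as an open problem, already over Resolution.
Gaevoy goes on to ask about stronger base systems, naming $\Res(s)$, Cutting Planes and constant-depth Frege.
He expects large symmetries to be difficult there and proposes to begin with small ones.

\subsection{Our contribution}

We answer the question for $\Res(s)$ with constant $s$, and we place no restriction on the symmetries.
Write $\RS$ for $\Res(s)$ with the dynamic symmetry rule (Definition~\ref{def:system}).

\begin{theorem}\label{thm:intro}
For every constant $s\ge1$ there is $\gamma>0$ such that the following holds for $\RS$ refutations that use at most $\gamma N$ new variables.
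\begin{enumerate}
\item For every $\varepsilon>0$ there is a family of unsatisfiable CNFs with at most $N$ variables, width $O(\log N)$ and size $N^{O(1)}$ that require $2^{N^{1-\varepsilon}}$ steps.
\item There is a family of unsatisfiable CNFs with at most $N$ variables, width $O(\log^2N)$ and size $N^{O(\log N)}$ that require $2^{\Omega(N)}$ steps.
\end{enumerate}
\end{theorem}

The second bound is optimal up to the constant in the exponent.
Our inference rule is semantic, so the theorem allows weakening.
It also covers lines that are disjunctions of arbitrary functions of $s$ variables, such as short parities.
The special case $s=1$ includes SR-III, SRC-III and their versions with small symmetries from~\cite{Gae26}.

Conjunctions give the symmetry rule a new use.
A single $3$-DNF can say that a circuit has been evaluated incorrectly, and symmetries can then remove the gates one by one.
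Hence for $s\ge3$ the limit on new variables cannot be dropped without proving a lower bound for Extended Resolution (Remark~\ref{rem:er}).

The formulas are not explicit, and our constants are very large.
We do not treat non-injective homomorphisms.

\subsection{Our methods}

Unfolding the symmetry steps gives an ordinary refutation with exponentially many renamed copies of each line.
There are too many copies for a union bound over a random restriction.
We instead unfold the proof selectively, while maintaining a linear space of low-degree polynomials.

\paragraph*{Discarding assignments.}
We discard a set of assignments by requiring all our polynomials to vanish on it.
The price is the drop in dimension.
The refutation forces us to discard everything, and we show that a short refutation cannot exhaust the dimension.
The use of a common low-degree annihilator comes from Braun's lower bound for resolution over parities~\cite{Bra26}.
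Pang~\cite{Pan26} developed it into a rank measure of error.
Neither paper considers symmetries.

\paragraph*{Three sizes of cells.}
We split the assignments falsifying a line into small, medium and large \emph{cells}, according to how many variables they constrain.
For this we adapt the sparsification lemma of Impagliazzo, Paturi and Zane~\cite{IPZ01}.
We unfold a symmetry step only on account of a small cell, so few lines are ever visited.
Large cells are cheap enough to discard at every visit.
Medium cells are not, and they are the main difficulty.

\paragraph*{Rigidity.}
To discard a cell it suffices to discard an interpolating set of its points.
We prove that each such point has few images under all the symmetries that can arise.
Starting from an image, we repeatedly find a falsified hypothesis of the subroutine, locate a violated input clause near it, and repair that clause.
The record of these repairs is short.
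Because the formula is random, the record and a little more advice nearly determine the image.
Thus all renamed copies of a medium cell together cost little more than one copy.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the proof system, Section~\ref{sec:sparse} proves the sparsification lemma, and Section~\ref{sec:random} describes the formulas.
Section~\ref{sec:poly} introduces the polynomials and handles ordinary inferences.
Section~\ref{sec:rigid} proves rigidity, and Section~\ref{sec:lower} completes the lower bound.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $H_2$ is the binary entropy function.
Clauses and terms contain no complementary literals.
Clauses are \emph{disjoint} if they share no variable.
A \emph{line} is an $s$-DNF over a finite set $X$ of variables.
A clause of any width is a line, and the negation of a line is an $s$-CNF.

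A \emph{symmetry} is a permutation $\phi$ of the literals over $X$ that commutes with negation.
It acts on lines and on assignments, so that $\phi(y)$ satisfies $\phi(C)$ exactly when $y$ satisfies $C$.

\begin{definition}\label{def:system}
A \emph{$\RS$ refutation} of a CNF $\Phi$ is a sequence of lines ending with the empty line.
Each line is a clause of $\Phi$ or is obtained by one of two rules.
\begin{enumerate}
\item \emph{Inference.} Derive any line that is implied by at most two earlier lines.
\item \emph{Symmetry.} Suppose that earlier steps, of either kind, derive $A$ from $B_1,\dots,B_l$, and that $\phi(B_1),\dots,\phi(B_l)$ are earlier lines for a symmetry $\phi$. Derive $\phi(A)$, with these lines as its premises.
\end{enumerate}
Each step records its premises, and a symmetry step also records $\phi$ and the derivation of $A$.
Variables of the refutation that do not occur in $\Phi$ are called \emph{new}.
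\end{definition}

Restricting the first rule to the usual syntactic rules of $\Res(s)$ gives a polynomial-time verifiable system.
Our lower bound applies to it as well.

\begin{remark}\label{rem:er}
Let $s\ge3$, and take an Extended Resolution refutation of $\Phi$ with definitions $z_i\leftrightarrow(v_i\land v_i')$ for $i\le t$.
Let $R_i$ be the $3$-DNF negating the $i$th definition, and put $L_j=R_1\lor\dots\lor R_j$.
Carrying $L_t$ as a side formula, we derive $L_t$ from $\Phi$.
Negating $z_j$ fixes $\Phi$ and $L_{j-1}$, and turns $R_j$ into a formula equivalent to $\lnot R_j$.
So one symmetry step and one inference lead from $L_j$ to $L_{j-1}$, and $L_0$ is empty.
With unlimited new variables the system therefore simulates Extended Resolution.
Similar phenomena are known for the renaming rule~\cite{Bus95} and for redundancy rules~\cite{BT21}.
\end{remark}

It is convenient to write the subroutines out separately.

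\begin{definition}
A \emph{modular refutation} of $\Phi$ is a list of \emph{modules}.
A module is a sequence of lines that starts with its \emph{hypotheses} and ends with its \emph{conclusion}.
Every line that is not a hypothesis follows from earlier lines of the module by an inference or by a \emph{call}.
A call names an earlier module $\Pi$ and a symmetry $\phi$.
It requires $\phi(B)$ to be present for every hypothesis $B$ of $\Pi$, and yields $\phi(A)$, where $A$ is the conclusion of $\Pi$.
The hypotheses of the last module are clauses of $\Phi$, and its conclusion is empty.
The \emph{size} is the total number of lines.
\end{definition}

\begin{lemma}\label{lem:modular}
The hypotheses of each module imply its conclusion.
If a CNF with $m$ clauses has a $\RS$ refutation with $t$ steps, then it has a modular refutation of size at most $(t+1)(t+m)$ over the same variables.
\end{lemma}
\begin{proof}
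The first claim follows by induction on the list.
For the second, make one module from the derivation recorded at each symmetry step, in order, and a last module from the whole refutation.
Symmetry steps inside a module become calls to earlier modules.
\end{proof}

\section{Sparsification}\label{sec:sparse}

\begin{definition}
A set of assignments is \emph{$h$-thin} if there are $h$ pairwise disjoint nonempty clauses, each of width at most $s$, that all its members satisfy.

A \emph{clause tree} is a decision tree whose inner nodes query clauses of width at most $s$.
Given an $s$-CNF $G$, the \emph{cell} of a leaf is the set of assignments that reach the leaf and satisfy $G$.
\end{definition}

Every cell is again defined by an $s$-CNF.
The next lemma follows the argument of~\cite{IPZ01}, with the number of disjoint clauses in place of the number of variables.
We give the proof because we need this form.

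\begin{lemma}\label{lem:sparse}
For every $s$ there is an integer $\kappa$ with the following property.
Let $\lambda\ge2$ be an integer, and let $h$ be large enough in terms of $s$ and $\lambda$.
Every $s$-CNF $G$ has a clause tree with at most $2^{h/\lambda}$ leaves in which each leaf has a set of at most $\lambda^\kappa h$ variables, its \emph{scope}, such that
\begin{enumerate}
\item the scope contains all variables queried on the path to the leaf, and
\item the cell of the leaf is $h$-thin, or membership in it depends only on the scope.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integer $\Lambda\ge2$ chosen below, put $t_0=1$, $\beta_0=2s$, $\beta_j=3t_{j-1}\beta_{j-1}$ and $t_j=\Lambda\beta_j$.
For $j\le s$ these numbers are $\Lambda^{O_s(1)}$.

At each node we keep a CNF that is equivalent to $G$ on the assignments reaching the node.
We always delete clauses that properly contain another clause.
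For a nonempty clause $J$ and $i\ge1$, the clauses of size $|J|+i$ containing $J$ form a \emph{flower} with \emph{heart} $J$.
Removing $J$ from them gives the \emph{petals}.
The flower is \emph{big} if it has at least $t_i$ members.

A node is a leaf if its CNF has $h$ disjoint clauses or has no big flower.
Otherwise choose a big flower with the smallest clause size and, subject to that, the smallest petal size.
Query its heart.
On the answer ``true'' add the heart, and on the answer ``false'' add all the petals.
The added clauses are new, and none of them is deleted in this step.

Once a clause of size $j$ has been added, every literal lies in fewer than $2t_{j-1}$ clauses of size $j$.
This is clear for $j=1$.
For $j\ge2$, consider a step that adds clauses of size $j$.
The chosen flower has longer clauses, so before the step each literal lay in fewer than $t_{j-1}$ clauses of size $j$.
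The step adds either one heart or a family of petals.
By minimality of the petal size, fewer than $t_{j-1}$ of the petals share a literal.
Other steps can only delete clauses of size $j$, so the claim follows.

Consider a path to an inner node, and let $a_j$ count the clauses of size $j$ added along it.
At that node some set of at most $sh$ variables meets every clause.
So at most $2t_{j-1}\cdot2sh$ of the added clauses of size $j$ survive.
The others were deleted by shorter added clauses, each of which deleted at most $2t_{j-1}$ of them.
Hence
\[
a_j\le2t_{j-1}(2sh+a_1+\dots+a_{j-1}),
\]
and by induction $2sh+a_1+\dots+a_j\le\beta_jh$.
The number of answers ``false'' on the path is at most $\sum_ja_j/t_j\le sh/\Lambda$.

For $h\ge\Lambda$, every leaf therefore has depth at most $\beta_sh$ and at most $2sh/\Lambda$ answers ``false''.
The positions of these answers determine the leaf, so there are at most $(2\beta_s\Lambda)^{2sh/\Lambda}$ leaves.
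This is at most $2^{h/\lambda}$ if $\Lambda$ is $\lambda^2$ times a large constant depending on $s$.

If the CNF at a leaf has $h$ disjoint clauses, its cell is $h$-thin, and we take the queried variables as the scope.
Otherwise it has no big flower, and so has at most $2sh\cdot st_s$ clauses.
We then add their variables to the scope.
In both cases the scope has $\lambda^{O_s(1)}h$ variables.
\end{proof}

\section{Random Formulas}\label{sec:random}

\subsection{Construction}

Fix $s$, take $\kappa$ from Lemma~\ref{lem:sparse}, and put $p=2^{-130}$ and $c=p^s$.
We choose the remaining constants in the following order, each in terms of the earlier ones:
\begin{itemize}
\item a large integer $b$, which determines $q=2^b$, $\delta=q^{-32}$ and $\eta=\delta^2$;
\item small positive numbers $\theta$, $\mu$ and $\zeta_0$;
\item a large number $\alpha$.
\end{itemize}
Finally, $n$ is large and $N=bn$.
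Let $N^{-1/(2s+2)}\le\zeta\le\zeta_0$, and put
\[
k=\left\lceil\frac{\alpha\log^2n}{\log(1/\zeta)}\right\rceil,\qquad m=Nq^k .
\]
Note that $\alpha\log n\le k=O(\log^2n)$.

\begin{definition}
Divide a set $X$ of $N$ variables into $n$ \emph{blocks} of $b$ variables, so that each block has $q$ possible values.
A random \emph{axiom} chooses $k$ distinct blocks uniformly among the first $\lceil(1-\theta)n\rceil$ blocks, and a uniform value for each.
It is the clause of width $bk$ that forbids this combination of values.
The formula $\Phi$ consists of $m$ independent random axioms.
\end{definition}

We identify an axiom with its set of $k$ pairs (block, value), and an assignment with its set of $n$ such pairs.
An assignment violates an axiom exactly when it contains it.
The blocks that $\Phi$ does not use supply the new variables.

\begin{theorem}\label{thm:main}
With probability $1-o(1)$, the formula $\Phi$ is unsatisfiable, and every $\RS$ refutation of $\Phi$ over $X$ has more than $2^{\zeta^{s+1}N}$ steps.
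\end{theorem}

Theorem~\ref{thm:intro} follows with $\gamma=\theta/2$.
For its first part we may assume $\varepsilon\le1/2$ and take $\zeta=N^{-\varepsilon/(s+1)}$, which gives $k=O(\log N)$.
For the second part take $\zeta=\zeta_0$.

The proof uses the following quantities, where $0\le j\le s$:
\begin{gather*}
w=\lfloor\delta n/300\rfloor,\qquad h_0=\lfloor w/b^{4\kappa+3s+4}\rfloor,\qquad h_j=b^{3j}h_0,\\
r=\lfloor\delta n/k\rfloor,\qquad M=\lceil\mu n/\log n\rceil,\qquad u_j=\lceil\zeta^{s+1-j}N\rceil,\qquad u=s^2u_s .
\end{gather*}
The numbers $w$ and $h_j$ are linear in $N$, and $u_0\ge\sqrt N$.
Our order of choices ensures that
\begin{gather}
\eta N\le ch_0/100,\qquad n/h_0\le2^{33b},\qquad s^2h_s+u\le w,\label{eq:scales}\\
r\le M/4,\qquad(2N+2)^{3bM}\le2^{\eta N/3},\qquad3u_0\le\eta N.\label{eq:short}
\end{gather}

\subsection{Expansion and Closure}

\begin{lemma}\label{lem:random}
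With probability $1-o(1)$, the formula $\Phi$ is unsatisfiable and has the following properties.
\begin{enumerate}
\item[(R1)] Any $j\le r$ axioms involve at least $15kj/16$ blocks.
\item[(R2)] Any set of at most $(1-2\theta)n$ pairs (block, value) contains fewer than $M/4$ axioms.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected number of satisfying assignments is $2^N(1-q^{-k})^m\le(2/e)^N$.

For (R1), reveal the $kj$ blocks of $j$ axioms one at a time.
Each repeats an earlier block with conditional probability at most $2\delta$.
So the probability that some $j$ axioms have more than $kj/16$ repetitions is at most
$m^j2^{kj}(2\delta)^{kj/16}\le(N(4/q)^k)^j$.
The sum over $j\ge1$ is $o(1)$.

For (R2), a fixed set of that size contains a random axiom with probability at most
\[
\left(\frac{(1-2\theta)n}{((1-\theta)n-k)q}\right)^k\le q^{-k}e^{-\theta k/2}.
\]
The expected number of axioms in it is thus at most $Ne^{-\theta k/2}\le e^{-\theta k/4}$.
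By independence, it contains $M/4$ or more axioms with probability at most $e^{-\theta kM/16}\le e^{-\theta\alpha\mu n/16}$.
There are at most $2^{qn}$ sets, and $\alpha$ is large.
\end{proof}

We use a closure operation of the kind that is standard for expanding formulas~\cite{Ale11,AR03}.

\begin{definition}
Let $W$ be a set of blocks.
Start with no axioms, and repeatedly add any axiom at least $k/4$ of whose blocks lie in $W$ or in axioms already added.
The resulting set of axioms is the \emph{closure} $\cl W$.
We write $\overline W$ for $W$ together with all blocks of these axioms.
The set $\cl W^*$ is defined in the same way with threshold $k/8$.
\end{definition}

Both closures are monotone in $W$, and $\cl W\subseteq\cl W^*$.

\begin{lemma}\label{lem:closure}
We always have $\cl{W\cup W'}\subseteq\cl W^*\cup\cl{W'}^*$.
If (R1) holds and $|W|\le3w$, then $|\cl W^*|\le r$, and $W$ and $\cl W^*$ together involve at most $15|W|$ blocks.
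\end{lemma}
\begin{proof}
An axiom with $k/4$ blocks in a union of two sets has $k/8$ blocks in one of them.
This gives the first claim by induction on the closure process.

The first $j$ axioms added to $\cl W^*$ involve, together with $W$, at most $|W|+7kj/8$ blocks.
For $j\le r$, property (R1) gives $j\le16|W|/k<r$.
So the process stops within $16|W|/k$ steps, with at most $15|W|$ blocks.
\end{proof}

The next property is the source of rigidity.
It says that a long list of small sets of variables cannot be placed near fresh axioms in many different ways.

\begin{lemma}\label{lem:list}
With probability $1-o(1)$, the formula $\Phi$ also has the following property.
\begin{enumerate}
\item[(R3)] For all sets $Q_1,\dots,Q_M\subseteq X$ of size at most $u$, and all maps $g_1,\dots,g_n$ from $X$ to the blocks, the union of the sets $\cl{g_j(Q_i)}^*$ has fewer than $nM/2$ axioms.
\end{enumerate}
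\end{lemma}
\begin{proof}
Suppose that (R1) holds and that (R3) fails for some fixed sets and maps.
Run the $nM$ closure processes one after another, and list each axiom when it first appears.
We get $t=\lceil nM/2\rceil$ distinct axioms with the following property.
Each has at least $k/8$ blocks in a set obtained by closing some $g_j(Q_i)$ using only the axioms listed before it.
By Lemma~\ref{lem:closure}, that set has at most $15u$ blocks.

Fix the indices of the listed axioms, and reveal these axioms in order.
The earlier ones determine at most $nM$ candidate sets of at most $15u$ blocks.
The next axiom thus has the property with conditional probability at most $nM2^k(30u/n)^{k/8}$.
Since $\zeta_0$ is small, $30u/n\le\zeta^{1/2}$ and
\[
m\cdot nM2^k(30u/n)^{k/8}\le(4q)^k\zeta^{k/16}\le\zeta^{k/32}.
\]
Such a list therefore exists with probability at most $\zeta^{kt/32}\le n^{-\alpha\mu n^2/64}$.
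There are at most $2^{NM}n^{Nn}\le n^{2bn^2}$ choices of sets and maps, and $\alpha$ is large.
\end{proof}

From now on, fix an unsatisfiable $\Phi$ with properties (R1)--(R3).
Assume for a contradiction that it has a refutation over $X$ with at most $2^{u_0}$ steps.
Since $m\le2^{u_0}$, Lemma~\ref{lem:modular} gives a modular refutation of size
\[
S\le2^{3u_0}\le2^{\eta N}.
\]
We fix this modular refutation as well.

\section{Live and Dead Lines}\label{sec:poly}

\subsection{Polynomials}

Put $d=\lfloor p(N+1)\rfloor$ and $D=\binom Nd$.
Let $\mathcal P$ be the space of multilinear polynomials over $\F_2$ in the variables $X$ of degree at most $d$.
For a set $V$ of assignments, let $\rk V$ be the dimension of the restriction of $\mathcal P$ to $V$.
Rank is monotone and subadditive.
Every $V$ has an \emph{interpolating subset} of size $\rk V$: a member of $\mathcal P$ that vanishes on this subset vanishes on all of $V$.
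Symmetries preserve $\mathcal P$, so they preserve rank and map interpolating subsets to interpolating subsets.

\begin{lemma}\label{lem:thin}
If $V$ is $h$-thin, then $\rk V\le(N+1)e^{-ch}D$.
\end{lemma}
\begin{proof}
For each of the $h$ clauses, the product of its negated literals vanishes on $V$.
So on $V$ we can lower the degree of any monomial that contains all variables of the clause.
Hence $\rk V$ is at most the number of sets of at most $d$ variables that contain none of the $h$ variable sets.

Choose each variable independently with probability $p$.
The resulting set contains none of the $h$ variable sets with probability at most $(1-p^s)^h\le e^{-ch}$.
Each particular set of size at most $d$ has probability at least $p^d(1-p)^{N-d}$.
This is at least $1/((N+1)D)$, because $d$ is a mode of the binomial distribution.
\end{proof}

Let $K_0\subseteq\mathcal P$ be spanned by the monomials that contain no complete block.
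For a subspace $K\subseteq K_0$, put
\[
Z(K)=\{x: f(x)=1\text{ for some }f\in K\}.
\]

\begin{lemma}\label{lem:space}
We have $\dim K_0\ge2^{-\eta N}D$.
For every subspace $K\subseteq K_0$, every $x\in Z(K)$ and every block, some other point of $Z(K)$ differs from $x$ only in that block.
\end{lemma}
\begin{proof}
By Markov's inequality, at least half of the $d$-subsets of $X$ contain at most $3p^bn$ complete blocks.
Deleting those blocks gives a monomial of $K_0$.
Each monomial arises from at most $2^{H_2(3p^b)n}$ such subsets, and $H_2(3p^b)\le4p^{b/2}\le\eta/2$.
This proves the first claim.

Take $f\in K$ with $f(x)=1$.
Every monomial of $f$ misses a variable of the given block.
So the sum of $f$ over all values of this block, with the other blocks fixed as in $x$, is zero.
Hence $f=1$ at a second value.
\end{proof}

\subsection{Ordinary Inferences}

The following notions depend on a subspace $K\subseteq K_0$.

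\begin{definition}
Let $x$ be an assignment and $W$ a set of blocks.
The pair $(x,W)$ is \emph{good} if $x\in Z(K)$ and $x$ satisfies every axiom of $\cl W$.
It \emph{falsifies} a line $C$ if every assignment agreeing with $x$ on $W$ falsifies $C$.
A line is \emph{live} if some good pair with $|W|\le w$ falsifies it, and \emph{dead} otherwise.
\end{definition}

A good pair stays good when $W$ shrinks, and a dead line stays dead when $K$ shrinks.
Every axiom is dead, because a pair falsifying it has that axiom in its closure.
The empty line is dead only if $K=0$.

\begin{lemma}\label{lem:repair}
Let $(x,W)$ be good, let $W\subseteq W'$ with $|W'|\le3w$, and let $i$ be any block.
There is a good pair $(x',W')$ such that $x'$ differs from $x$ in at most $|\cl{W'}\setminus\cl W|$ blocks.
All these blocks lie in $\overline{W'}\setminus(\overline W\cup\{i\})$.
\end{lemma}
\begin{proof}
There are at most $r$ axioms in $\cl{W'}\setminus\cl W$, and each has fewer than $k/4$ blocks in $\overline W$.
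By (R1), any $j\ge1$ of them have at least $(15/16-1/4)kj-1\ge j$ blocks outside $\overline W\cup\{i\}$.
Hall's theorem assigns to each of these axioms its own such block.

Go through the axioms in turn.
If the current assignment agrees with an axiom on its assigned block, change that block using Lemma~\ref{lem:space}.
At the end all these axioms are satisfied, and no block of $\cl W$ has changed.
\end{proof}

We now fix a clause tree for each line $C$ of each module.
First apply Lemma~\ref{lem:sparse} to $\lnot C$ with $h=h_0$ and $\lambda=\lceil4/c\rceil$.
Call the cells that are not $h_0$-thin \emph{small}.
Refine every other cell by applying the lemma to it with $h=h_1$ and $\lambda=b^4$, and add the old scope to the new ones.
Call a resulting cell \emph{large} if it is $h_1$-thin, and \emph{medium} otherwise.
Since $b$ is large, the tree has the following properties.
\begin{enumerate}
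\item[(T1)] There are at most $2^{ch_0/2}$ cells, and they partition the assignments falsifying $C$.
\item[(T2)] Every scope has at most $w$ variables, and the scope of a small cell has at most $bh_0$.
\item[(T3)] Membership in a small or medium cell depends only on its scope.
\item[(T4)] Every medium cell is $h_0$-thin. The union of the large cells has rank at most $2^{-ch_1}D$.
\end{enumerate}
The last bound follows from (T1) and Lemma~\ref{lem:thin}.
For any symmetry $\psi$, applying $\psi$ gives a tree for $\psi(C)$ with the same properties.
For a cell $E$ of any of these trees, let $W(E)$ be the set of blocks that meet its scope.

\begin{lemma}\label{lem:inference}
Let a live line be implied by at most two lines, each equipped with such a tree.
Suppose that the large cells of these trees are disjoint from $Z(K)$.
Then one of the trees has a small or medium cell $E$ with a point $x\in E$ for which $(x,W(E))$ is good.
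In particular, the line of that tree is live.
\end{lemma}
\begin{proof}
Take a good pair $(x,W)$ with $|W|\le w$ that falsifies the live line.
Walk down the first tree.
At each node, add the blocks of the queried clause to $W$, restore goodness by Lemma~\ref{lem:repair}, and follow the answer of the new assignment.
At the leaf, add the blocks of the scope in the same way.
Then do the same in the second tree.

By (T2), we always have $|W|\le3w$.
Values of blocks already in $W$ never change.
So the final assignment $x$ reaches the leaves we found and still falsifies the live line.
It therefore falsifies one of the premises and lies in the corresponding cell $E$.
This cell is not large, because $x\in Z(K)$.
The pair $(x,W(E))$ is good since $W(E)\subseteq W$, and it falsifies the premise by (T3).
\end{proof}

\section{Rigidity of Modules}\label{sec:rigid}

Throughout this section we fix one module, with conclusion $A$.

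\subsection{Windows}

A \emph{walk} is a sequence of at most $M$ assignments $y_1,y_2,\dots$ that falsify $A$, such that the Hamming distances between consecutive terms sum to at most $2bM$.
Its \emph{pattern} lists the variables flipped at each step.
By~\eqref{eq:short}, there are at most $2^{\eta N/3}$ patterns.

Each $y_i$ falsifies a hypothesis of the module.
We want to certify this using one set of variables shared by the whole walk, and a much smaller set that depends on $i$.
The following procedure finds these sets.
It combines the width reduction of~\cite{SBI04} with a shared set of queries, as in multi-switching lemmas~\cite{Has14}.
All its choices are made lexicographically.

Start with $P_1=\dots=P_s=\emptyset$.
At time $i$, let $G$ be the $s$-CNF negating the first hypothesis that $y_i$ falsifies.
For each \emph{level} $\ell=1,\dots,s$, do the following.
\begin{enumerate}
\item While $G$ has $u_\ell$ disjoint clauses with no variable in $P_\ell$, \emph{collect} them at level $\ell$ and add their variables to $P_\ell$.
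\item Let $Q_{i,\ell}$ be the set of variables of a maximal family of disjoint clauses of $G$ with no variable in $P_\ell$.
\item Replace $G$ by its restriction under the values of $y_i$ on $P_\ell\cup Q_{i,\ell}$.
\end{enumerate}
The \emph{window} at time $i$ is $Q_i=\bigcup_\ell Q_{i,\ell}$.
It has at most $u$ variables.

At each level, every clause of $G$ is satisfied or loses a literal.
No clause becomes empty, since $y_i$ satisfies $G$.
So no clause remains after level $s$.
In other words, the values of $y_i$ on $P\cup Q_i$ force the hypothesis to be false, where $P=\bigcup_\ell P_\ell$.

The walk \emph{overflows} if at least $h_\ell$ clauses are collected in total at some level $\ell$.
If it does not overflow, then $|P\cup Q_i|\le w$ by~\eqref{eq:scales}.
An assignment is \emph{exceptional} if some walk starting from it overflows.

\begin{lemma}\label{lem:exceptional}
The set of exceptional assignments has rank at most $2^{-ch_1}D$.
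\end{lemma}
\begin{proof}
Stop the procedure at the first overflow, say at level $\ell$.
The clauses collected at this level are pairwise disjoint, and each is satisfied by some $y_i$.
At most $2bM$ of them contain a flipped variable, and $y_1$ satisfies all the others.
We bound the number of families of clauses that can arise in this way.

Say that a time has \emph{type} $j$ if $j$ is the highest level among $1,\dots,\ell$ at which it collects clauses.
At most $N/u_j$ times have type $j$.
Record the following data:
\begin{itemize}
\item the pattern of the walk;
\item for each time $i$ of some type $j$: the numbers $i$ and $j$, the hypothesis used, and the values of $y_i$ on $Q_{i,1},\dots,Q_{i,j-1}$;
\item the values of $y_1$ on $P_1,\dots,P_{\ell-1}$.
\end{itemize}
Values are listed in the order in which the procedure needs them, so their variables need not be named.
From these data we can replay levels $1,\dots,j$ at each time of type $j$, stopping after the collection at level $j$.
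Nothing else changes $P_1,\dots,P_\ell$.
So the data determine the family.

A time of type $j$ takes $O_s(u_{j-1})$ bits to record, since $\log S\le3u_0$.
The second item therefore takes $O_s(\zeta N)\le\eta N/3$ bits in total.
The third takes at most $s^2h_{\ell-1}$ bits, because no lower level has overflowed.
By Lemma~\ref{lem:thin}, the rank of the exceptional set is at most
\[
\sum_{\ell=1}^s2^{\eta N+s^2h_{\ell-1}}(N+1)\,e^{-c(h_\ell-2bM)}D .
\]
Here $\eta N+s^2h_{\ell-1}\le ch_\ell/10$ because $b$ is large.
As $M=o(N)$ and $\log e>1.4$, the sum is at most $2^{-ch_1}D$.
\end{proof}

\subsection{Counting Images}

\begin{definition}\label{def:image}
An assignment $x$ is an \emph{image} of a non-exceptional assignment $y$ if there are a symmetry $\psi$, a subspace $K\subseteq K_0$ and a set $W$ of at most $w$ blocks such that, with respect to $K$,
\begin{enumerate}
\item $x=\psi(y)$, and $(x,W)$ is a good pair that falsifies $\psi(A)$;
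\item $\psi(B)$ is dead for every hypothesis $B$ of the module.
\end{enumerate}
\end{definition}

Different images may use different symmetries and different subspaces.
This will let us apply the next lemma while $K$ is changing.

\begin{lemma}\label{lem:images}
Every non-exceptional assignment $y$ has at most $2^{\eta N}$ images.
\end{lemma}
\begin{proof}
For each image $x$, fix $\psi$, $K$ and $W$ as in the definition.
Let $g_x$ send a variable $v$ to the block of the literal $\psi(v)$.

\emph{Step 1: a walk with many violated axioms.}
We construct good pairs $(x_i,W_i)$, starting from $(x_1,W_1)=(x,W)$.
Every $x_i$ will agree with $x$ on $W$, and at most $2M$ block changes will be made in total.
So the assignments $y_i=\psi^{-1}(x_i)$ form a walk from $y$, and this walk does not overflow.

Suppose that $(x_i,W_i)$ has been constructed, where $i\le M$.
Run time $i$ of the window procedure, and let $B$ be the hypothesis it uses.
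The pair $(x_i,g_x(P\cup Q_i))$ falsifies the dead line $\psi(B)$ and has at most $w$ blocks.
It is therefore not good.
Since $x_i\in Z(K)$, the assignment $x_i$ violates some axiom
\begin{equation}\label{eq:witness}
a_i\in\cl{g_x(P\cup Q_i)}\subseteq\cl{g_x(P)}^*\cup\cl{g_x(Q_i)}^* .
\end{equation}
As $(x_i,W_i)$ is good, $a_i\notin\cl{W_i}$.
So $a_i$ has a block $j_i$ outside $\overline{W_i}$.
Change this block using Lemma~\ref{lem:space}; the pair stays good.
Put $W_{i+1}=W_i\cup\{j_i\}$, which has at most $w+M\le3w$ blocks.
Obtain $x_{i+1}$ from Lemma~\ref{lem:repair}, keeping block $j_i$ fixed.

Every block changed in this step lies in $\overline{W_{i+1}}$ and is never changed again.
The total number of changes is at most $M+r\le2M$, as promised.
The axiom $a_i$ remains satisfied on block $j_i$, so $a_1,\dots,a_M$ are distinct.
All of them are contained in the set of pairs
\[
T(x)=x\cup x_{M+1},\qquad\text{where }|T(x)\setminus x|\le2M .
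\]

The set $P$ only grows, and for its final value $|\cl{g_x(P)}^*|\le r\le M/4$.
So by~\eqref{eq:witness}, at least $3M/4$ of the axioms $a_i$ lie in $\bigcup_i\cl{g_x(Q_i)}^*$.
Let $U(x)$ be the set of these axioms.

\emph{Step 2: a short common list.}
Consider all images whose walks have one given pattern.
Their walks start at $y$ and hence coincide.
In particular, they have the same windows $Q_1,\dots,Q_M$.

Start with $\mathcal U=\emptyset$.
While one of these images has $|U(x)\setminus\mathcal U|\ge M/2$, add $U(x)$ to $\mathcal U$.
By (R3), this happens fewer than $n$ times.
At the end $|\mathcal U|\le nM$, and each $U(x)$ has at least $\lceil M/4\rceil$ members in $\mathcal U$.
Choose exactly that many as the \emph{label} of $x$.
By~\eqref{eq:short}, there are at most $(nM)^M\le2^{\eta N/3}$ labels.

\emph{Step 3: the label nearly determines the image.}
Let $x$ and $x'$ have the same pattern and the same label.
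Then $T(x)\cap T(x')$ contains at least $M/4$ axioms.
By (R2), it has more than $(1-2\theta)n$ pairs.
So $x$ and $x'$ agree on at least $(1-2\theta)n-4M\ge(1-3\theta)n$ blocks.
A pattern and a label are therefore shared by at most
\[
2^{H_2(3\theta)n}q^{3\theta n}\le2^{\eta N/3}
\]
images, since $\theta$ is small.
Multiplying by the numbers of patterns and labels proves the lemma.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now traverse the modular refutation while maintaining a subspace $K$, initially $K_0$.
To \emph{discard} a set $V$ of assignments is to replace $K$ by its subspace of polynomials vanishing on $V$.
This makes $Z(K)$ disjoint from $V$ and lowers $\dim K$ by at most $\rk V$.

A \emph{visit} to a module under a symmetry $\psi$ processes its lines $C$ in order, as follows.
\begin{enumerate}
\item Discard the large cells of $\psi(C)$.
\end{enumerate}
If $C$ is obtained by a call to a module $\Pi$ with symmetry $\phi$, let $A$ be the conclusion of $\Pi$ and put $\chi=\psi\circ\phi$.
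Thus $\psi(C)=\chi(A)$.
Equip this line with the image under $\chi$ of the tree of $A$, and perform three more steps.
\begin{enumerate}
\setcounter{enumi}{1}
\item Discard the large cells of $\chi(A)$. Discard all points $\chi(y)$ with $y$ exceptional for $\Pi$.
\item For every medium cell $E$ of $\chi(A)$, discard the points of $E$ that satisfy $\cl{W(E)}$.
\item If $\chi(A)$ is still live, visit $\Pi$ under $\chi$.
\end{enumerate}
The traversal is one visit to the last module under the identity.
It terminates because calls go to earlier modules.

\begin{lemma}\label{lem:invariant}
Once a line $C$ has been processed under $\psi$, the line $\psi(C)$ is dead.
In particular, $K=0$ at the end of the traversal.
\end{lemma}
\begin{proof}
We use induction on the order in which the processing of lines finishes.
If $C$ is a hypothesis, then $\psi(C)$ is an axiom or a line already made dead by the calling visit.
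If $C$ is obtained by an inference, then its premises are dead under $\psi$, and their large cells have been discarded.
So $\psi(C)$ is dead by Lemma~\ref{lem:inference}.
If $C$ is obtained by a call, then either $\psi(C)$ is dead after step~3, or it is the last line processed by the visit in step~4.

The last line of the traversal is empty, and it is dead only if $K=0$.
\end{proof}

It remains to show that the discarded sets cannot use up the whole dimension.

\begin{lemma}\label{lem:direct}
Steps~1 and~2 lower $\dim K$ by at most $2^{-ch_0}D$ in total.
\end{lemma}
\begin{proof}
Suppose that step~4 starts a visit to $\Pi$.
Apply Lemma~\ref{lem:inference} to the live line $\chi(A)$, with itself as the only premise.
We get a small or medium cell $E$ and a point $x\in E$ such that $(x,W(E))$ is good.
Step~3 has ruled out medium cells, so $E$ is small.
Assign to the visit the set $W(E)$ together with the values of $x$ on it.

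When the visit ends, $\chi(A)$ is dead.
From then on, no good pair has this set of blocks and these values.
Visits to the same module are never nested, so they receive distinct partial assignments.
By (T2) and~\eqref{eq:scales}, the number of visits to one module is at most
\[
\sum_{j\le bh_0}\binom njq^j\le\left(\frac{enq}{bh_0}\right)^{bh_0}\le2^{35b^2h_0}.
\]

So at most $S\cdot2^{35b^2h_0}$ lines are processed.
By (T4) and Lemma~\ref{lem:exceptional}, steps~1 and~2 cost at most $3\cdot2^{-ch_1}D$ for each of them.
The claim follows since $h_1=b^3h_0$, $S\le2^{ch_0/100}$, and $b$ is large.
\end{proof}

\begin{lemma}\label{lem:medium}
Step~3 lowers $\dim K$ by at most $2^{-ch_0/2}D$ in total.
\end{lemma}
\begin{proof}
Fix a module $\Pi$ with conclusion $A$.
Let $E$ be a medium cell of $A$ itself, and let $\pi$ be a set of at most $r$ literals.
Write $E_\pi$ for the set of points of $E$ that satisfy all literals of $\pi$, and fix an interpolating subset $I_{E,\pi}\subseteq E_\pi$.
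Let $I_\Pi$ be the union of all these subsets.
It does not depend on any symmetry.
By (T1), (T4), Lemma~\ref{lem:thin} and~\eqref{eq:short},
\[
|I_\Pi|\le2^{ch_0/2}\cdot2^{\eta N}\cdot(N+1)e^{-ch_0}D .
\]

Consider step~3 at a call to $\Pi$, and its treatment of the cell $\chi(E)$.
Put $W=W(\chi(E))$.
The closure $\cl W$ has at most $r$ axioms.
So the set to be discarded is the union of the sets $\chi(E_\pi)$, over those $\pi$ for which $\chi(\pi)$ contains a literal of every axiom of $\cl W$.
Discarding it has the same effect on $K$ as discarding the points of the corresponding sets $\chi(I_{E,\pi})$ one at a time.

Discarding a point $x=\chi(y)$ lowers the dimension by one if $x\in Z(K)$ at that moment, and otherwise does nothing.
Suppose that $x\in Z(K)$.
Then $y$ is not exceptional, by step~2.
The pair $(x,W)$ is good, and it falsifies $\chi(A)$ by (T3).
For each hypothesis $B$ of $\Pi$, the line $\chi(B)$ is dead by Lemma~\ref{lem:invariant}.
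Hence $x$ is an image of $y$ in the sense of Definition~\ref{def:image}.

A discarded point never returns to $Z(K)$.
So over the entire traversal, the loss in step~3 at calls to $\Pi$ is at most the number of images of points of $I_\Pi$.
By Lemma~\ref{lem:images}, this number is at most $2^{\eta N}|I_\Pi|$.
Summing over at most $S\le2^{\eta N}$ modules and using~\eqref{eq:scales}, we get a total of at most
\[
2^{3\eta N+ch_0/2}(N+1)e^{-ch_0}D\le2^{-ch_0/2}D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:random} and~\ref{lem:list}, with probability $1-o(1)$ the formula is unsatisfiable and satisfies (R1)--(R3).
We assumed that it has a refutation over $X$ with at most $2^{u_0}$ steps.
Lemmas~\ref{lem:space}, \ref{lem:invariant}, \ref{lem:direct} and~\ref{lem:medium} then give
\[
2^{-\eta N}D\le\dim K_0\le\bigl(2^{-ch_0}+2^{-ch_0/2}\bigr)D .
\]
For large $n$ this contradicts $\eta N\le ch_0/100$.
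\end{proof}

\section{Conclusion and Open Problems}

For constant $s$ and at most $\gamma N$ new variables, dynamic symmetries do not give $\Res(s)$ short refutations of our random formulas.
Rigidity relies on both the randomness of the formulas and their unbounded width.
We do not know whether the same bounds hold for explicit formulas or for formulas of constant width.
We also do not know short Frege refutations of our formulas, so the theorem gives no separation from Frege.

Our argument uses the bijectivity of symmetries to transport thin sets and interpolating subsets.
Extending it to homomorphisms over $\Res(s)$ would require a substitute for this step.

Gaevoy's question also concerns Cutting Planes and constant-depth Frege, and one can now ask it for resolution over parities.
Lemma~\ref{lem:sparse} does not apply to the lines of these systems.
Resolution over parities seems a natural next case, since a dimension argument already gives lower bounds for it without symmetries~\cite{Bra26,Pan26}.

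\end{document}
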